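\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\PP}{\mathbb P_\Omega}

\title{The second laws of molecular diffusion on a line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majorization is the standard law of mixing, but it allows transitions that no diffusing gas performs. We find the law that replaces it for $n$ compartments in a row, when neighbours exchange molecules at freely controllable rates. The equilibrium is any distribution with full support, and a transition counts as possible if it can be realized with arbitrarily small error. We show that a transition is possible if and only if the tangent lines of the final unsorted Lorenz curve can be matched, in order, with parallel and more extreme tangent lines of the initial one. Equivalently, it is given by a totally nonnegative Gibbs-stochastic matrix, or by at most $3(n-1)$ transfers between adjacent blocks of compartments. This is a Hardy--Littlewood--P\'olya theorem for diffusion. It yields a decision procedure with $O(n)$ arithmetic operations and an explicit countable family of continuous second laws. No finite family of second laws exists for $n\ge3$. For $n\ge5$, in contrast to majorization, not even a finite complete family of non-strict monotones exists. Lastly, the same laws decide which continuous temperature profiles can be approached from a given continuous one in an insulated rod of controllable conductivity.
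\end{abstract}

\section{Introduction}

The increase of entropy does not tell us which states a gas can reach. Mead \cite{mead} illustrated this with molecules diffusing between the compartments of a box. The principle of increasing mixing character \cite{ruch,ruchmead} sharpens the second law by replacing entropy with majorization. Majorization is useful largely because of the theorem of Hardy, Littlewood and P\'olya \cite{moa}, which identifies an order defined by elementary transfers with one defined by matrices and with one defined by explicit inequalities.

Majorization, however, ignores where the compartments are. Hack, Braun and Gottwald \cite{hbg} point out that it allows the transition from $(1/2,1/2,0)$ to $(1/2,0,1/2)$. They propose instead the \emph{molecular diffusion ordering}, in which only neighbours exchange molecules. They find its second laws for two compartments, and prove that three or more compartments require infinitely many. This leaves the underlying question open: what are these laws, and which transitions does diffusion allow? The same model appears in plasma physics, where the convex hull of the reachable states has been described for three compartments and for monotone initial states \cite{hsf}.

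Here we answer this question for any number of compartments in a row, any initial state and any equilibrium with full support. We count a transition as possible when it can be realized with arbitrarily small error. This convention is already needed for equilibrium to be reachable from every state, and we will see that it only affects the boundary of the reachable set.

The answer has a simple physical reading. Choose a reference density $c$, and record how many molecules lie to the left of each point in excess of that density. Diffusion can lower the peaks of this excess, fill its troughs, and erase either. It cannot create them, and it cannot change the order in which they occur, even when they belong to different values of $c$. Our main result is that there is no other constraint.

We make this precise in Section~\ref{sec:turns} and illustrate it in Section~\ref{sec:example}. Section~\ref{sec:second} recalls the notion of a family of second laws and discusses earlier work. We prove the characterization in Section~\ref{sec:main} and derive the second laws in Section~\ref{sec:laws}. Section~\ref{sec:app} applies the results to deciding transitions and to heat conduction.

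\section{Diffusion, polygons, and turns}
\label{sec:turns}

Let $\Omega=\{1,\dots,n\}$ with $n\ge2$, let $\PP$ be the set of distributions on $\Omega$, and fix an equilibrium $d\in\PP$ with full support. Opening the wall between compartments $k$ and $k+1$ for a long time applies the matrix $P_k$ given by
\[
(p_k,p_{k+1})\mapsto\frac{p_k+p_{k+1}}{d_k+d_{k+1}}\,(d_k,d_{k+1}),
\]
with all other entries unchanged. A \emph{diffusion step} is a convex combination of $\mathbb I,P_1,\dots,P_{n-1}$. It is \emph{elementary} if it has the form $(1-\lambda)\mathbb I+\lambda P_k$.

\begin{defi}[Diffusion orderings]
We write $p\preceq_{md}q$ if $p$ results from $q$ by finitely many diffusion steps. We write $p\preceq_Dq$ if $p$ is a limit of states $r$ with $r\preceq_{md}q$.
\end{defi}

For uniform $d$, the relation $\preceq_{md}$ is that of \cite[Definition 1]{hbg}. The relation $\preceq_D$ is transitive, since stochastic matrices do not increase $\ell_1$ distances.

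A \emph{polygon} is a continuous function on a compact interval that consists of finitely many linear pieces. Its \emph{corners} are the interior points at which the slope changes, and $\#U$ is the number of corners of $U$. A corner has \emph{sign} $+1$ if it is concave and $-1$ if it is convex. We may specify a polygon by a list of points of its graph, called \emph{nodes}, which includes the endpoints and the corners.

Place the walls at $x_k=d_1+\dots+d_k$ for $0\le k\le n$. A state $p$ is then described by the polygon $L_p$ with nodes $(x_k,p_1+\dots+p_k)$. This is its Lorenz curve drawn \emph{without sorting}, and its slopes are the densities $p_k/d_k$. An elementary step moves one node vertically towards the chord joining its neighbours.

More generally, let a polygon be linear on $[x,x']$ and on $[x',x'']$. A \emph{block transfer} moves the node at $x'$ vertically towards the chord over $[x,x'']$, possibly onto it but not past it. For states we require $x,x',x''$ to be walls. A block transfer is then a partial equilibration of two adjacent blocks, each of constant density.

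A \emph{turn} of a polygon $V$ is a pair $\tau=(y,c)$, where $y$ is a corner and the \emph{slope} $c$ lies strictly between the two slopes of $V$ at $y$. It has the sign $s$ of its corner, and its \emph{height} is
\[
h(\tau)=s\,\bigl(V(y)-cy\bigr).
\]
Thus a turn is a peak or a trough of the excess $V(x)-cx$. We order the turns as a tangent line rolling along $V$ from left to right meets them: first by $y$, and then by decreasing $c$ at a concave corner and by increasing $c$ at a convex one.

\begin{defi}[Matching]
A corner $z$ of $U$ \emph{covers} a turn $\tau=(y,c)$ of $V$ if it has the same sign $s$, if $c$ lies in the closed interval between the two slopes of $U$ at $z$, and if
\begin{equation}
\label{eq:cover}
s\,\bigl(U(z)-cz\bigr)\ge h(\tau).
\end{equation}
A \emph{matching} of $V$ into $U$ is a non-decreasing map $\kappa$ from the turns of $V$ to the corners of $U$ such that $\kappa(\tau)$ covers $\tau$ for every $\tau$. We write $V\sqsubseteq U$ if the two graphs have the same endpoints and a matching exists.
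\end{defi}

This relation is unchanged if we rescale the axes by positive factors, add the same linear function to both polygons, or negate both.

\section{Example: A possible and an impossible transition}
\label{sec:example}

Let $d$ be uniform. For convenience, we count molecules and place the walls at the integers.

Take first $q=(9,0,0,9)$ and $p=(5,5,5,3)$. The turns of $L_p$ are $(3,c)$ with $3<c<5$, and have height $15-3c$. The corner of $L_q$ at wall $1$ covers them all, since $9-c\ge15-3c$. The transition is indeed possible, by way of $(9,3,3,3)$. Note that this protocol sends molecules through the middle wall first in one direction and then in the other.

Now take
\[
q=(16,0,24,6,13,13),\qquad p=(14,14,10,10,10,14).
\]
One checks that $q$ majorizes $p$. For each $c\in(10,14)$, the excess $L_p(x)-cx$ has a peak $28-2c$ at wall $2$, followed by a trough $58-5c$ at wall $5$. The corners of $L_q$ cover these turns as follows.
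\begin{center}
\begin{tabular}{cccl}
wall & sign & excess & covers\\ \hline
$1$ & $+$ & $16-c$ & the peak if and only if $c\ge12$\\
$2$ & $-$ & $16-2c$ & the trough for every $c$\\
$3$ & $+$ & $40-3c$ & the peak if and only if $c\le12$\\
$4$ & $-$ & $46-4c$ & the trough if and only if $c\le12$
\end{tabular}
\end{center}
No single reference density reveals an obstruction: we can use walls $1,2$ when $c\ge12$ and walls $3,4$ when $c\le12$. However, the peak of slope $11$ must go to wall $3$, and the later trough of slope $13$ must go to wall $2$. There is no matching, and Theorem~\ref{thm:main} will show that the transition is impossible.

\section{The second law in diffusion-based thermodynamics}
\label{sec:second}

\subsection{Monotones and families of second laws}

A \emph{monotone} for a preorder $\preceq$ is a real function $F$ with $F(p)\le F(q)$ whenever $p\preceq q$. A family of monotones is \emph{complete}, or a \emph{multi-utility}, if these inequalities jointly imply $p\preceq q$.

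Following \cite{hbg}, we call a family $(f_i)_{i\in I}$ of real functions a \emph{family of second laws} if
\begin{enumerate}[label=(\roman*)]
\item $f_i(p)=f_i(q)$ for all $i$ whenever $p\preceq q$ and $q\preceq p$;
\item $f_i(p)>f_i(q)$ for all $i$ whenever $p\preceq q$ and $q\not\preceq p$;
\item $f_i(p)<f_i(q)$ and $f_j(p)>f_j(q)$ for some $i,j$ whenever $p$ and $q$ are incomparable.
\end{enumerate}
Majorization has a complete family of $n-1$ monotones, but no finite family of second laws when $n\ge3$ \cite[Theorem 1]{hbg}.

\subsection{Laws of diffusion in the literature}

Necessary conditions for one-dimensional diffusion go back to Sturm, who showed that it does not create sign changes; see \cite{angenent,evans}. They are explained by total positivity \cite{karlin,pinkus}. Recall that a matrix is \emph{totally nonnegative} if all its minors are nonnegative. The second example above shows that comparing peaks and troughs at each reference density separately is not sufficient.

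It is known that totally nonnegative stochastic matrices act on polygons by cutting corners \cite{gm}, and that the nonsingular ones are the transition matrices of time-dependent birth and death chains \cite{fs}. We use the factorization behind these facts for the necessity part of our theorem. It does not give sufficiency, because the factors of a matrix that fixes $d$ need not fix $d$.

When every pair of compartments can interact, one obtains continuous majorization \cite{zylka} and continuous thermomajorization, which have a finite decision procedure \cite{lk}. Work on other graphs has concentrated on convex hulls and on optimization \cite{hsf,hh,tea,ty}. For example, finding the largest population attainable at one vertex is NP-hard on general graphs \cite{hh}. Tao and Yang \cite{ty} bound the length of optimal strategies for this problem, and note that averaging strategies on a path are totally nonnegative. We are not aware of an earlier necessary and sufficient condition for a transition between arbitrary states on a path.

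\section{Matchings characterize molecular diffusion}
\label{sec:main}

A matrix $M$ is \emph{Gibbs-stochastic} if it is nonnegative, its columns sum to one, and $Md=d$. For uniform $d$, this means doubly stochastic.

\begin{theorem}
\label{thm:main}
Let $d\in\PP$ have full support. For all $p,q\in\PP$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $p\preceq_Dq$;
\item $p=Mq$ for a totally nonnegative Gibbs-stochastic matrix $M$;
\item $L_p\sqsubseteq L_q$;
\item $p$ results from $q$ by at most $3(n-1)$ block transfers.
\end{enumerate}
\end{theorem}

We prove (a)$\Rightarrow$(b)$\Rightarrow$(c) in Section~\ref{sec:nec} and (c)$\Rightarrow$(d)$\Rightarrow$(a) in Section~\ref{sec:suf}.

\subsection{A matching is necessary}
\label{sec:nec}

When comparing $V$ with $U$, we call a number \emph{generic} if it is not the slope of an edge of either polygon. A turn is generic if its slope is. All but finitely many turns are generic.

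\begin{lemma}
\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A matching defined on all but finitely many turns extends to a matching.
\item If $\kappa$ matches $V$ into $U$, then $\sigma(y,c)=(\kappa(y,c),c)$ is a strictly increasing map from the generic turns of $V$ to the turns of $U$. It preserves slopes and signs and does not decrease heights. Consequently, $\sqsubseteq$ is transitive.
\item Let $V_m\sqsubseteq U_m$ be given by fixed numbers of nodes. Suppose these converge to the nodes of polygons $V$ and $U$, with distinct abscissas in each. Then $V\sqsubseteq U$.
\item Let $V$ result from $U$ by moving an interior node to a point of the closed triangle that it forms with its two neighbours, with abscissa strictly between theirs. Then $V\sqsubseteq U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map is monotone and has finitely many values, so it is constant on the turns immediately following a missing one. Use this value at the missing turn. Covering is preserved, since it is a closed condition on the slope.

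(ii) By genericity, $\sigma(\tau)$ is a turn of $U$. Suppose that $\tau<\tau'$ are sent to the same corner. Then so are all the turns between them, which therefore share one sign. Hence the slope changes strictly monotonically from $\tau$ to $\tau'$, in the direction prescribed by that sign, and $\sigma(\tau)<\sigma(\tau')$. For transitivity, compose $\sigma$ with a matching of $U$ and apply (i).

(iii) Label a turn by the index of its node and by its slope. Each turn of $V$ is a turn of $V_m$, with the same sign, for large $m$. Regard the matchings of $V_m$ into $U_m$ as maps from the turns of $V$ to a fixed finite set of node indices, extended arbitrarily where they are undefined. By Tychonoff's theorem, they have a cluster point $\kappa$ for pointwise convergence. It is non-decreasing, and it satisfies the closed inequalities on slopes and heights in the definition of covering. For a generic turn, these inequalities force the node $\kappa(\tau)$ to be a corner of the correct sign. Now apply (i).

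(iv) If the node is not a corner, then $V=U$. Otherwise we may assume that it is convex, with slopes $u^-<u^+$. The slopes at the new node satisfy $u^-\le v^-\le v^+\le u^+$. Consider the convex turns of $V$ that occur at the new node or at its two neighbours and have slope in $(u^-,u^+)$. Send them to the old node. It covers them, because a line through it with such a slope passes below the triangle. Every other generic turn of $V$ is a turn of $U$ at the same point, and we send it to its own corner. This map is non-decreasing.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b)]
A diffusion step $G$ is Gibbs-stochastic and tridiagonal. With $\Delta=\operatorname{diag}(d)$, the matrix $\Delta^{-1/2}G\Delta^{1/2}$ is a convex combination of orthogonal projections. Hence the principal minors of $G$ are nonnegative. Each minor of a tridiagonal matrix is either zero or a product of principal minors and off-diagonal entries \cite{pinkus}, so $G$ is totally nonnegative. The totally nonnegative Gibbs-stochastic matrices form a compact set, which is closed under products by the Cauchy--Binet formula.
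\end{proof}

\begin{proof}[Proof of (b)$\Rightarrow$(c)]
We use two theorems of Whitney and Loewner \cite{whitney,loewner}; see also \cite{pinkus}. First, every square totally nonnegative matrix is a limit of nonsingular ones. Second, every nonsingular one is a product of positive diagonal matrices and matrices $\mathbb I+tE_{ij}$, where $t\ge0$, $|i-j|=1$, and $E_{ij}$ is a matrix unit.

Let $N=A_1\cdots A_r$ be such a product, with columns summing to one. Let $\Delta_l$ be the diagonal matrix of the column sums of $A_1\cdots A_l$, so that $\Delta_0=\Delta_r=\mathbb I$. Then $N=B_1\cdots B_r$, where $B_l=\Delta_{l-1}A_l\Delta_l^{-1}$ has columns summing to one. Each $B_l$ thus equals the identity except in at most one column, which has $1-\lambda>0$ on the diagonal and $\lambda\ge0$ in an adjacent row.

The rows of the $n\times2$ matrix $(d,q)$ are the edge vectors of $L_q$. Multiplying a matrix of edge vectors by $B_l$ passes a fraction $\lambda$ of one edge to an adjacent edge. In other words, it slides their common node along the first edge. By Lemma~\ref{lem:basic}(iv) and transitivity, the polygon $V$ with edge vectors $(Nd,Nq)$ satisfies $V\sqsubseteq L_q$.

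Finally, approximate $M$ by nonsingular totally nonnegative matrices and normalize their columns. Since $(Md,Mq)=(d,p)$, Lemma~\ref{lem:basic}(iii) gives $L_p\sqsubseteq L_q$.
\end{proof}

\subsection{A matching is sufficient}
\label{sec:suf}

We begin with convex targets. Part (i) below is close to the monotone case treated in \cite{hsf}.

\begin{lemma}
\label{lem:convex}
Let $U\le V$ be polygons on $[a,b]$ with the same endpoints, and let $V$ be convex.
\begin{enumerate}[label=(\roman*)]
\item If $a$, $b$ and all the corners are walls, then $V$ is a limit of polygons obtained from $U$ by elementary steps.
\item If $\#U\le1$, then $V$ results from $U$ by at most $\#V+1$ block transfers, which use only $a$, $b$ and the corners of $U$ and $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The limits $W$ that satisfy $W\le V$ form a nonempty compact set. Choose one with the largest sum of values at the walls. If $W\ne V$, consider the first wall at which $V-W$ is maximal. There $V-W$ has a concave corner, so $W$ has a convex corner. A small elementary step raises it and preserves $W\le V$, a contradiction.

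(ii) We use induction on $\#V$. If $\#U=0$, then $U$ is the chord and $V=U$. Otherwise $U$ has a convex corner $z$. If $\#V=0$, one transfer suffices. If not, let $\ell_1$ and $\ell_2$ be the lines of the first and last edges of $V$. Then
\[
U(z)\le\min\{\ell_1(z),\ell_2(z)\}\le V(z).
\]
By reflection, assume $\ell_1(z)\le\ell_2(z)$. Let $y$ be the first corner of $V$. Since $\ell_1>\ell_2$ on $[a,y)$, we have $z\ge y$. Raise the node at $z$ to $\ell_1(z)$. The new polygon equals $V$ on $[a,y]$ and lies below $\max\{\ell_1,\ell_2\}\le V$. Apply the induction hypothesis on $[y,b]$.
\end{proof}

\begin{proof}[Proof of (d)$\Rightarrow$(a)]
Apply Lemma~\ref{lem:convex}(i) on the interval of each block transfer, after negating the polygons if the corner is concave.
\end{proof}

The remaining implication (c)$\Rightarrow$(d) follows from the next proposition, since $L_p$ and $L_q$ have at most $n-1$ corners each. The idea is to flatten the first corner of $U$ for as long as a matching survives. If we have to stop, then the two polygons have acquired a common tangent line, and the problem splits along it.

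\begin{proposition}
\label{prop:protocol}
If $V\sqsubseteq U$ on $[a,b]$, then $V$ results from $U$ by at most $2\#U+\#V$ block transfers, which use only $a$, $b$ and the corners of $U$ and $V$.
\end{proposition}

\begin{proof}
We use induction on $\#U+\#V$. If $\#U=0$, then $V$ has no turns and $V=U$. Otherwise, let $z$ be the first corner of $U$. Let $z'$ be the next one, or $b$ if there is none. After negating if necessary, $z$ is convex.

\medskip\noindent\emph{Step 1: raising the first corner.}
For $t\in[0,1]$, let $U^t$ result from raising the node at $z$ a fraction $t$ of the way to the chord over $[a,z']$. By Lemma~\ref{lem:basic}(iii), there is a largest $t_*$ with $V\sqsubseteq U^{t_*}$. One transfer produces $W=U^{t_*}$. If $t_*=1$, then $\#W<\#U$ and the induction hypothesis finishes the proof. Assume from now on that $t_*<1$.

Let $w_1<w_2$ be the slopes of $W$ on $[a,z]$ and $[z,z']$, and let $v_1$ be the first slope of $V$. Fix a matching $\kappa$ of $V$ into $W$. As in Lemma~\ref{lem:basic}(i), we may assume that $\kappa$ has the same value at each turn as on the turns immediately after it. The set $J=\kappa^{-1}(z)$ is an initial segment of the turns of $V$, and all its members are convex.

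If $J\ne\emptyset$, let $\beta$ be the supremum of its slopes and $y$ the last corner of $V$ that occurs in it. Then $w_1\le v_1<\beta\le w_2$, and $V$ is convex on $[a,y]$. For $c\in[v_1,\beta]$, let $\ell_c$ be the line of slope $c$ that touches $V|_{[a,y]}$ from below, and put
\[
g(c)=\ell_c(z)-W(z).
\]
The function $g$ is continuous and concave, and $g\ge0$ by \eqref{eq:cover}. Moreover,
\begin{equation}
\label{eq:g}
g(v_1)=(v_1-w_1)(z-a),\qquad g'(c)=z-y'\quad\text{for every }(y',c)\in J.
\end{equation}

\medskip\noindent\emph{Step 2: there is a common tangent.}
We claim that $J\ne\emptyset$ and that $g$ vanishes at $v_1$ or at $\beta$. Supposing otherwise, we will match $V$ into $\widetilde W=U^t$ for $t>t_*$ close enough to $t_*$, a contradiction.

The first two slopes become $\tilde w_1>w_1$ and $\tilde w_2<w_2$. The corners after $z'$ are unaffected. If $z'$ is a corner of $W$, it keeps its position and sign. If it is convex, it still covers all that it covered before. If it is concave, it can only lose turns with slope above $\tilde w_2$.

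Suppose first that $J=\emptyset$. If some turns are sent to a concave corner at $z'$, then they are the first turns of $V$, and their slopes decrease from $v_1$. Letting the slope tend to $v_1$ in \eqref{eq:cover} gives
\[
W(z')-v_1z'\ge V(a)-v_1a .
\]
Hence $v_1$ is at most the slope of the chord of $W$ over $[a,z']$, which is at most $\tilde w_2$. No turn is lost, and $\kappa$ matches $V$ into $\widetilde W$.

Suppose next that $J\ne\emptyset$ and that $g$ is positive at both ends. By concavity it has a positive minimum, and $v_1>w_1$ by \eqref{eq:g}. Thus, for $t$ close to $t_*$, the corner $z$ still covers every turn in $J$ with slope at most $\tilde w_2$. If $\beta<w_2$, we may take $\tilde w_2>\beta$. Any turns sent to a concave corner at $z'$ come directly after $J$, so their slopes decrease from $\beta$. Again no turn is lost.

There remains the case $\beta=w_2$, in which $\kappa$ has to be changed. Here $W-\ell_\beta=-g(\beta)<0$ on $[z,z']$. Let $z''$ be the first point of $[z',b)$ at which the right slope of $W$ is at least $\beta$. We check that $z''$ exists, that every turn after $J$ is sent to a corner $\ge z''$, and that none is sent to a concave corner at $z'$. There are three possibilities.
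\begin{itemize}
\item There are no turns after $J$. Then $\ell_\beta$ contains the last edge of $V$, so $W(b)=\ell_\beta(b)$. Hence $W-\ell_\beta$ increases somewhere after $z'$.
\item The turns directly after $J$ are convex. Their slopes are slightly above $\beta$, so they are sent to a convex corner $\hat z\ge z'$ with right slope above $\beta$. Hence $z''\le\hat z$.
\item The turns directly after $J$ are concave, and are sent to a corner $\hat z$. Their tangent lines tend to $\ell_\beta$ as their slopes tend to $\beta$, so \eqref{eq:cover} gives $W(\hat z)\ge\ell_\beta(\hat z)$. Hence $W-\ell_\beta$ increases somewhere in $(z',\hat z)$, and $z''<\hat z$.
\end{itemize}
In each case the three assertions follow, because $\kappa$ is non-decreasing.

By the choice of $z''$, the function $W-\ell_\beta$ does not increase on $[z,z'']$. Thus $W(z'')<\ell_\beta(z'')$. In $\widetilde W$, the right slope at $z''$ is at least $\beta$. The left slope is $\tilde w_2$ if $z''=z'$, and otherwise it is a number below $\beta$ that does not depend on $t$. Consequently, for $t$ close to $t_*$, the point $z''$ is a convex corner of $\widetilde W$ that covers the turns in $J$ with slope in $(\tilde w_2,\beta)$. Send these turns to $z''$ and leave the rest of $\kappa$ unchanged. The result is non-decreasing, so it matches $V$ into $\widetilde W$. This proves the claim.

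\medskip\noindent\emph{Step 3: splitting along the common tangent.}
Suppose that $g(v_1)=0$, and let $y_1$ be the first corner of $V$. By \eqref{eq:g} and $g\ge0$, we have $v_1=w_1$ and $y_1\le z$. Thus $V=W$ on $[a,y_1]$. If $y_1<z$, then $\kappa$ restricts to a matching on $[y_1,b]$. The same holds if $y_1=z$, because then $J$ contains no turn at a later corner: by \eqref{eq:g}, $g$ would be negative there. On $[y_1,b]$ the target has one corner fewer. The induction hypothesis gives a total of at most $1+2\#U+(\#V-1)$ transfers.

Suppose instead that $g(\beta)=0$. Now \eqref{eq:g} and $g\ge0$ give $y\ge z$. The line $\ell_\beta$ passes through both $(z,W(z))$ and $(y,V(y))$. Let $R$ be the polygon on $[z,b]$ that equals $\ell_\beta$ on $[z,y]$ and $V$ on $[y,b]$. Its turns are the turns of $V$ after $J$, and $\kappa$ sends them to corners after $z$. Hence $R\sqsubseteq W|_{[z,b]}$. If $V$ has $m$ corners in $(a,y)$, the induction hypothesis turns $W|_{[z,b]}$ into $R$ with at most $2(\#U-1)+\#V-m$ transfers.

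The resulting polygon equals $V$ on $[y,b]$. On $[a,y]$ it consists of a segment of slope $w_1\le v_1$ followed by a segment of $\ell_\beta$. It therefore has at most one corner there and lies below the convex polygon $V|_{[a,y]}$. By Lemma~\ref{lem:convex}(ii), another $m+1$ transfers complete the transition. Including Step 1, we have used at most $2\#U+\#V$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The proof shows that elementary steps suffice. Hence $\preceq_D$ is also the relation of approximate reachability for the master equations $\dot p=\sum_kr_k(t)(P_k-\mathbb I)p$ with piecewise constant rates $r_k\ge0$. These are the birth and death equations in detailed balance with $d$.

\section{A countably infinite family of second laws characterizes diffusion}
\label{sec:laws}

\subsection{An explicit family}

We now express the existence of a matching through functions of a single state. The \emph{profile} $\Gamma_U$ of a polygon $U$ on $[0,1]$ is the graph of $U'$ with its jumps filled by vertical segments. We traverse it from left to right and write $(x(\theta),u(\theta))$ for the coordinates of a point $\theta$ on it. The turns of $U$ are points of $\Gamma_U$, and occur in their usual order. If $U$ is continuously differentiable, its profile is simply the graph of $U'$.

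A \emph{test} is a nonempty finite list $w=(s_i,c_i,b_i)_{i=1}^m$ with $s_i=\pm1$ and $c_i,b_i\in\mathbb Q$. It asks that the density cross the levels $c_1,\dots,c_m$ in this order, downwards if $s_i=1$ and upwards if $s_i=-1$, and that the height exceed $b_i$ during the $i$th crossing. The margin by which $U$ passes the test is
\begin{equation}
\label{eq:F}
F_w(U)=\left[\max\ \min_{1\le i\le m}\ \min\left\{
\begin{array}{l}
s_i\bigl(u(\theta_i^-)-c_i\bigr),\\[2pt]
s_i\bigl(U(x(\theta_i))-c_ix(\theta_i)\bigr)-b_i,\\[2pt]
s_i\bigl(c_i-u(\theta_i^+)\bigr)
\end{array}\right\}\right]_+ .
\end{equation}
Here $[t]_+=\max\{t,0\}$, and the maximum is over all points
\[
\theta_1^-\le\theta_1\le\theta_1^+\le\theta_2^-\le\dots\le\theta_m^+
\]
of $\Gamma_U$. We write $F_w(p)=F_w(L_p)$ and $D(p\|d)=\sum_kp_k\log(p_k/d_k)$.

\begin{theorem}
\label{thm:laws}
Let $d$ have full support. The functions $F_w$ are continuous on $\PP$, and
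\[
p\preceq_Dq\iff F_w(p)\le F_w(q)\ \text{ for every test }w.
\]
Moreover, the functions
\[
f_{w,r}(p)=-D(p\|d)-rF_w(p),
\]
where $w$ is a test and $r$ is a positive integer, form a countable family of continuous second laws for $\preceq_D$.
\end{theorem}

The proof rests on two lemmas, both of which use the following observation.
\begin{quote}
$(*)$ Suppose that an arc of $\Gamma_U$ starts with $s(u-c)>0$ and ends with $s(u-c)<0$. If $y$ maximizes $s(U(x)-cx)$ over the abscissas of the arc, then the arc contains $(y,c)$. If $c$ is not the slope of an edge of $U$, this point is a turn of sign $s$.
\end{quote}
Indeed, take $s=1$. At an interior maximizer, the left slope is at least $c$ and the right slope is at most $c$. At an end of the arc, the hypothesis on that end supplies the missing inequality.

\begin{lemma}
\label{lem:mono}
If $V\sqsubseteq U$ are polygons on $[0,1]$, then $F_w(V)\le F_w(U)$ for every test $w$.
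\end{lemma}

\begin{proof}
Let $0<\delta<F_w(V)$, and choose points of $\Gamma_V$ for which all the terms in \eqref{eq:F} exceed $\delta$. Fix $i$ and assume $s_i=1$, the other case being symmetric. Choose a generic $c$ close to $c_i$. By $(*)$, the arc from $\theta_i^-$ to $\theta_i^+$ contains a concave turn $\tau_i$ of slope $c$ with
\[
h(\tau_i)\ge V(x(\theta_i))-c\,x(\theta_i).
\]
Apply $(*)$ again to the parts of the arc before and after $\tau_i$. We find generic turns $\tau_i^-<\tau_i<\tau_i^+$ on the arc, where $\tau_i^-$ has slope above $c_i+\delta$ and $\tau_i^+$ has slope below $c_i-\delta$.

The map $\sigma$ of Lemma~\ref{lem:basic}(ii) carries these $3m$ turns, in order, to points of $\Gamma_U$ with the same slopes. If $\sigma(\tau_i)=(z,c)$, then
\[
U(z)-c_iz\ge V(x(\theta_i))-c_ix(\theta_i)-2|c-c_i|>b_i+\delta,
\]
provided that $c$ was chosen close enough to $c_i$. Hence $F_w(U)\ge\delta$.
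\end{proof}

Given a polygon $V$, let $V^\varepsilon$ result from lowering each concave corner by $\varepsilon$ and raising each convex corner by $\varepsilon$, with the endpoints fixed.

\begin{lemma}
\label{lem:test}
Let $V$ be a polygon on $[0,1]$ with at least one corner. For every sufficiently small $\varepsilon>0$, there is a test $w$ with $F_w(V)>0$ and the following property: every polygon $U$ with the same endpoints and $F_w(U)>0$ satisfies $V^\varepsilon\sqsubseteq U$.
\end{lemma}

\begin{proof}
Call a maximal string of consecutive corners of one sign a \emph{run}. Along a run, the slope of a turn is monotone, and its height is a $1$-Lipschitz function of the slope. Passing from $V$ to $V^\varepsilon$ preserves the slopes of the edges inside a run, and strictly shrinks the range of slopes of the run at both ends. Thus, for small $\varepsilon$, each turn of $V^\varepsilon$ is also a turn of $V$ with the same sign, and its height in $V^\varepsilon$ is smaller by $\varepsilon$.

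We can therefore choose turns $\tau_1<\dots<\tau_m$ of $V$, with signs $s_i$ and rational slopes $c_i$, such that each turn of $V^\varepsilon$ lies between some $\tau_i$ and $\tau_{i+1}$ of the same run with $|c_i-c_{i+1}|<\varepsilon/4$. Choose rationals $b_i\in(h(\tau_i)-\varepsilon/4,h(\tau_i))$. This defines $w$. Each $\tau_i$ is interior to a vertical segment of $\Gamma_V$, so $F_w(V)>0$.

Let $F_w(U)>0$. By $(*)$, the profile $\Gamma_U$ contains, in order, points $\eta_i=(z_i,c_i)$ with $s_i(U(z_i)-c_iz_i)>b_i$. Let $\tau$ be a generic turn of $V^\varepsilon$, with slope $c$ and sign $s$, that lies strictly between $\tau_i$ and $\tau_{i+1}$. Define $\kappa(\tau)$ as the leftmost maximizer of $s(U(x)-cx)$ on $[z_i,z_{i+1}]$. By $(*)$, applied to the arc from $\eta_i$ to $\eta_{i+1}$, the pair $(\kappa(\tau),c)$ is a turn of $U$ of sign $s$. Its height exceeds
\[
b_i-\varepsilon/4>h(\tau_i)-\varepsilon/2,
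\]
whereas the height of $\tau$ in $V^\varepsilon$ is at most $h(\tau_i)-3\varepsilon/4$. So $\kappa(\tau)$ covers $\tau$.

As $\tau$ advances from $\tau_i$ to $\tau_{i+1}$, the number $sc$ decreases. This adds an increasing function to the one being maximized, so the leftmost maximizer cannot move left. Since the intervals $[z_i,z_{i+1}]$ are successive, $\kappa$ is non-decreasing. Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laws}]
Parametrize the $n$ horizontal and $n-1$ possibly degenerate vertical segments of $\Gamma_{L_p}$ linearly by successive unit intervals. The terms in \eqref{eq:F} are then jointly continuous in $p$ and the parameters, which range over a fixed compact set. Hence $F_w$ is continuous. It is a monotone by Theorem~\ref{thm:main} and Lemma~\ref{lem:mono}.

Suppose that $F_w(p)\le F_w(q)$ for all $w$. If $L_p$ has no corner, then $L_p\sqsubseteq L_q$ trivially. Otherwise, Lemma~\ref{lem:test} gives $(L_p)^\varepsilon\sqsubseteq L_q$ for all small $\varepsilon$, and Lemma~\ref{lem:basic}(iii) gives $L_p\sqsubseteq L_q$. Thus $p\preceq_Dq$.

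The passage to second laws is the construction of \cite{abz}, also used in \cite{hbg}. By strict convexity, a block transfer that changes the state strictly lowers $D(\cdot\|d)$. Hence $p\preceq_Dq$ and $p\ne q$ imply $f_{w,r}(p)>f_{w,r}(q)$ for all $w,r$. In particular, $\preceq_D$ is antisymmetric, and (i) and (ii) hold. If $p\not\preceq_Dq$, then $F_w(p)>F_w(q)$ for some $w$, so $f_{w,r}(p)<f_{w,r}(q)$ for large $r$. This gives (iii).
\end{proof}

\subsection{No finite family suffices}

The first part of the next theorem is the argument of \cite{hbg} applied to $\preceq_D$. The second part has no counterpart for majorization. Neither part assumes any regularity of the functions.

\begin{theorem}
\label{thm:infinite}
Let $d$ have full support.
\begin{enumerate}[label=(\roman*)]
\item If $n\ge3$, the smallest family of second laws for $\preceq_D$ is countably infinite.
\item If $n\ge5$, the smallest complete family of monotones for $\preceq_D$ is also countably infinite.
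\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:laws} provides countable families, so we only have to exclude finite ones.

(i) If $L_p$ and $L_q$ are concave, then $p\preceq_Dq$ if and only if $L_p\le L_q$. Sufficiency is Lemma~\ref{lem:convex}(i) for the negated polygons. Necessity holds because these polygons are the usual thermo-majorization curves, which Gibbs-stochastic matrices cannot raise. Fix a state with positive, strictly decreasing densities. Let the value of its polygon at $x_1$ range over a small open interval, and its value at $x_2$ over two nearby numbers. The resulting states are ordered like the product $(0,\infty)\times\{0,1\}$. This is the ordered set used in the proof of \cite[Theorem 1]{hbg}, and it has no finite family of second laws.

(ii) Fix $m\ge2$. For $1\le i,j\le m$, consider the following polygons on $[0,1]$, all vanishing at both ends. The polygon $V_i$ has corners at $x_1$ and $x_{n-1}$, with values $i$ and $-(m+1-i)$. The polygon $U_j$ has corners at $x_1,x_2,x_3,x_{n-1}$, with values
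\[
j-1,\qquad -B,\qquad B,\qquad -(m-j).
\]
Choose $B$ so large that, for all $i,j$, the corner $x_2$ covers every convex turn of $V_i$ and the corner $x_3$ covers every concave one. For large $B$, the corner $x_1$ covers all the concave turns if $i\le j-1$, and none otherwise. Likewise, $x_{n-1}$ covers all the convex turns if $i\ge j+1$, and none otherwise.

The concave turns of $V_i$ precede its convex turns. We can therefore match them to $x_1,x_2$ if $i<j$ and to $x_3,x_{n-1}$ if $i>j$. If $i=j$, only $x_3,x_2$ are available, and they are in the wrong order. For small $\eta>0$, the polygons $x+\eta V_i(x)$ and $x+\eta U_j(x)$ describe states $p^i$ and $q^j$, and
\[
p^i\preceq_Dq^j\iff i\ne j .
\]
This is the pattern of the standard example of Dushnik and Miller \cite{dm}. A complete family must contain, for each $i$, a monotone $F$ with $F(p^i)>F(q^i)$. One monotone cannot serve for two indices $i\ne j$, since then
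\[
F(p^i)>F(q^i)\ge F(p^j)>F(q^j)\ge F(p^i).
\]
The family thus has at least $m$ members, for every $m$.
\end{proof}

\section{Applications}
\label{sec:app}

\subsection{Deciding transitions}

Although infinitely many laws are needed, any particular transition is easy to check.

\begin{corollary}
\label{cor:alg}
Let $d$ have full support.
\begin{enumerate}[label=(\roman*)]
\item Whether $p\preceq_Dq$ can be decided with $O(n)$ arithmetic operations and comparisons.
\item The set $\{(p,q):p\preceq_Dq\}$ is a finite union of convex polytopes.
\item If $p$ is interior to $\{r:r\preceq_Dq\}$, relative to the hyperplane $\sum_kr_k=1$, then $p\preceq_{md}q$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The slopes of the turns at a corner $x_j$ of $L_p$ that are covered by a corner $x_k$ of $L_q$ form an interval. Its ends are among the four adjacent edge slopes and, if $j\ne k$, the number
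\[
\frac{L_p(x_j)-L_q(x_k)}{x_j-x_k}.
\]
If $j=k$, then \eqref{eq:cover} only involves the sign of $L_p(x_j)-L_q(x_j)$.

Scan the turns of $L_p$ in order, with a pointer that starts at the first corner of $L_q$. If the indicated corner covers the turns immediately ahead, assign to it all those that it covers at the current corner of $L_p$, and move past them. Otherwise advance the pointer. Accept when the turns are exhausted, and reject if the pointer runs out first. An accepting run produces a matching, by Lemma~\ref{lem:basic}(i). Conversely, by induction, every matching sends the turns ahead to corners at or after the pointer, so a rejection is correct. Any two consecutive steps advance a corner of one of the polygons, so there are $O(n)$ steps.

(ii) This computation depends only on the signs of a fixed finite list of linear forms in $(p,q)$. The relation is therefore a union of cells of a hyperplane arrangement in $\PP\times\PP$. It is closed by Lemma~\ref{lem:basic}(iii), so it is the union of their closures.

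(iii) Note first that $p\ne d$. Indeed, every neighbourhood of $d$ contains both patterns of $n-1$ corners with alternating signs, and at most one of them can be matched into $L_q$.

The inverse of a small elementary step moves a corner away from its chord, and turns any neighbouring interior node that was flat into a corner. Repeating this, we find $p'$ arbitrarily close to $p$, with a corner at every interior wall and with $p\preceq_{md}p'$. One more inverse step at each wall varies the $n-1$ values of the polygon independently. We obtain a nonempty open set of states $p''$ near $p$ with $p\preceq_{md}p''$. This set lies in the closure of $\{r:r\preceq_{md}q\}$, so one of its members satisfies $p''\preceq_{md}q$.
\end{proof}

In particular, for fixed $q$, the exact ordering of \cite{hbg} agrees with our criterion for all $p$ outside finitely many hyperplanes.

\subsection{Heat conduction in a rod}

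The tests do not refer to the number of compartments, and they remain complete in the continuum. For a smooth positive conductivity $a$ on $[0,1]$, let $S_a(t)$ be the solution operator on $L^2[0,1]$ of
\[
\partial_tu=\partial_x(a\,\partial_xu),\qquad \partial_xu(0,t)=\partial_xu(1,t)=0 .
\]
Products of these operators describe a conductivity that is switched finitely many times. For an interval $I$, let $E_I$ replace a function on $I$ by its mean over $I$ and leave it unchanged elsewhere.

\begin{theorem}
\label{thm:rod}
Let $u,v$ be continuous functions on $[0,1]$ with the same integral, and let $U,V$ be their primitives vanishing at $0$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $v$ is an $L^2$ limit of functions $S_{a_r}(t_r)\cdots S_{a_1}(t_1)u$;
\item $v$ is an $L^2$ limit of functions $E_{I_r}\cdots E_{I_1}u$;
\item $F_w(V)\le F_w(U)$ for every test $w$.
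\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Leftrightarrow$(b). All these operators are contractions. It is enough to show that each operator of one kind is in the strong closure of the products of the other kind.

Let $\Pi_N$ average over each of $N$ equal cells; it is a product of operators $E_I$. On step functions, averaging over $[(k-\lambda)/N,(k+\lambda)/N]$ and then applying $\Pi_N$ performs the elementary step $(1-\lambda)\mathbb I+\lambda P_k$ with uniform $d$. By the Lie product formula,
\[
\exp\Bigl(t\sum_k2N^2a(k/N)(P_k-\mathbb I)\Bigr)\Pi_N
\]
is therefore a limit of products of operators $E_I$. This is the usual finite volume scheme. It is contractive, and its generators converge on smooth functions with the given boundary conditions, which form a core. By the Trotter--Kato theorem \cite{kato}, it converges strongly to $S_a(t)$.

Conversely, take a smooth $\phi\ge0$ that is positive exactly on the interior of $I$, and let $S_\varepsilon=S_{\varepsilon+\phi/\varepsilon}(1)$. If $f$ is smooth and constant on $I$, the spectral theorem and $(1-e^{-\lambda})^2\le\lambda$ give
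\[
\|S_\varepsilon f-f\|^2\le\varepsilon\|f'\|^2 .
\]
Such $f$ are dense in the range of $E_I$. If $E_Ig=0$, put $g_\varepsilon=S_\varepsilon^2g$. Since $\lambda e^{-4\lambda}\le1$, we have $\int\phi\,(g_\varepsilon')^2\le\varepsilon\|g\|^2$. Every weak limit point of $g_\varepsilon$ as $\varepsilon\to0$ is thus constant on $I$, and $\|S_\varepsilon g\|^2=\langle g,g_\varepsilon\rangle\to0$. Hence $S_\varepsilon\to E_I$ strongly.

\medskip
For the other implications, let $U_N$ and $V_N$ be the polygons that interpolate $U$ and $V$ at the points $k/N$. By uniform continuity, the profiles of $U_N$ and $U$ have parametrizations that become uniformly close. Hence $F_w(U_N)\to F_w(U)$, and likewise for $V$. Note also that $E_I$ replaces a primitive by its chord over $I$. For a polygon, this is a sequence of the moves in Lemma~\ref{lem:basic}(iv), so it does not increase $F_w$.

\medskip
(b)$\Rightarrow$(c). Let $A_Nu\to v$, where each $A_N$ is a product of operators $E_I$. Let $W_N$ be the primitive of $A_NU_N'$ that vanishes at $0$. Then $F_w(W_N)\le F_w(U_N)$. Moreover, $W_N'\to v$ in $L^2$, so $W_N\to V$ uniformly and, along a subsequence, $W_N'\to v$ almost everywhere. Let $0<\delta<F_w(V)$. Since $v$ is continuous, we can make all the terms in \eqref{eq:F} exceed $\delta$ with points whose abscissas are distinct and belong to the set of convergence. The same abscissas give $F_w(W_N)\ge\delta$ for large $N$ in the subsequence. Hence $F_w(U)\ge\delta$.

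\medskip
(c)$\Rightarrow$(b). Fix $N$. The polygon $V_N$ results from $V_{kN}$ by taking chords. Letting $k\to\infty$, we get $F_w(V_N)\le F_w(V)\le F_w(U)$ for all $w$. If $V_N$ has no corner, then $V_N'=E_{[0,1]}u$. Otherwise, apply Lemma~\ref{lem:test} to $V_N$ and a small $\varepsilon$. The resulting test has $F_w(U)>0$, so $F_w(U_K)>0$ for large $K$, and $(V_N)^\varepsilon\sqsubseteq U_K$. By Proposition~\ref{prop:protocol}, finitely many block transfers turn $U_K$ into $(V_N)^\varepsilon$.

Each block transfer consists of two chord replacements. The first runs from the left neighbour, through the new node, to the opposite edge. The second runs from the new node to the right neighbour. Since $U_K'=\Pi_Ku$, the derivative of $(V_N)^\varepsilon$ has the form $E_{I_r}\cdots E_{I_1}u$. Now let $\varepsilon\to0$ and then $N\to\infty$.
\end{proof}

\section{Conclusion}

We have determined which transitions can be realized, to arbitrary accuracy, by diffusion along a line. As for majorization, the answer has equivalent forms in terms of transfers, matrices, Lorenz curves and real-valued laws. Locality replaces Gibbs-stochastic matrices by totally nonnegative ones. It also replaces the pointwise comparison of sorted curves by an ordered comparison of the tangents of unsorted curves. The freedom to choose where a tangent is matched is what rules out a finite complete family of monotones from five compartments on, while the order of the line keeps each individual transition easy to decide.

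We have not determined which boundary points of the reachable set are attained in finitely many diffusion steps, nor the least number of non-strict monotones for three and four compartments. Our protocol also uses the ends of the line in an essential way, so the ring is the natural next case.

\begin{thebibliography}{99}

\bibitem{abz} J.~C.~R. Alcantud, G.~Bosi and M.~Zuanon. Richter--Peleg multi-utility representations of preorders. \emph{Theory and Decision} 80 (2016).

\bibitem{angenent} S.~Angenent. The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.} 390 (1988).

\bibitem{dm} B.~Dushnik and E.~W. Miller. Partially ordered sets. \emph{Amer. J. Math.} 63 (1941).

\bibitem{evans} S.~N. Evans and R.~J. Williams. Transition operators of diffusions reduce zero-crossing. arXiv:math/9801146.

\bibitem{fs} H.~Frydman and B.~Singer. Total positivity and the embedding problem for Markov chains. \emph{Math. Proc. Cambridge Philos. Soc.} 86 (1979).

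\bibitem{tea} J.~P. Gollin, K.~Hendrey, H.~Huang, T.~Huynh, B.~Mohar, S.~Oum, N.~Yang, W.-H. Yu and X.~Zhu. Sharing tea on a graph. arXiv:2405.15353.

\bibitem{gm} T.~N.~T. Goodman and C.~A. Micchelli. Corner cutting algorithms for the B\'ezier representation of free form curves. \emph{Linear Algebra Appl.} 99 (1988).

\bibitem{hbg} P.~Hack, D.~A. Braun and S.~Gottwald. Majorization requires infinitely many second laws. arXiv:2207.11059.

\bibitem{hh} O.~H\"aggstr\"om and T.~Hirscher. Water transport on graphs. arXiv:1504.03978.

\bibitem{hsf} M.~J. Hay, J.~Schiff and N.~J. Fisch. On extreme points of the diffusion polytope. \emph{Physica A} 473 (2017); arXiv:1604.08573.

\bibitem{karlin} S.~Karlin and J.~McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9 (1959).

\bibitem{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}, 2nd edition. Springer, 1976.

\bibitem{loewner} C.~Loewner. On totally positive matrices. \emph{Math. Z.} 63 (1955).

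\bibitem{lk} M.~Lostaglio and K.~Korzekwa. Continuous thermomajorization and a complete set of laws for Markovian thermal processes. \emph{Phys. Rev. A} 106 (2022); arXiv:2111.12130.

\bibitem{moa} A.~W. Marshall, I.~Olkin and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd edition. Springer, 2011.

\bibitem{mead} C.~A. Mead. Mixing character and its application to irreversible processes in macroscopic systems. \emph{J. Chem. Phys.} 66 (1977).

\bibitem{pinkus} A.~Pinkus. \emph{Totally Positive Matrices}. Cambridge University Press, 2010.

\bibitem{ruch} E.~Ruch. The diagram lattice as structural principle. \emph{Theor. Chim. Acta} 38 (1975).

\bibitem{ruchmead} E.~Ruch and A.~Mead. The principle of increasing mixing character and some of its consequences. \emph{Theor. Chim. Acta} 41 (1976).

\bibitem{ty} T.~Tao and B.~Yang. A uniform bound on optimal strategy length in water transport problem. arXiv:2609.30932.

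\bibitem{whitney} A.~M. Whitney. A reduction theorem for totally positive matrices. \emph{J. Analyse Math.} 2 (1952).

\bibitem{zylka} C.~Zylka. A note on the attainability of states by equalizing processes. \emph{Theor. Chim. Acta} 68 (1985).

\end{thebibliography}
\end{document}
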